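# Value-Improved Policy Iteration Beyond the Finite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-improved actor critic algorithms let the critic evaluate a greedier policy than the one used for acting. Oren et al. (2025) proved that the underlying Dynamic Programming scheme converges in finite-horizon MDPs whenever the actor's operator is *sufficient*. We show that their conditions do not guarantee infinite-horizon convergence at any discount factor, and we identify conditions that do: a relaxed form of sufficiency, and *compatibility* between the actor's and the critic's operators. Our theorem covers finite-horizon, discounted and episodic MDPs, every evaluation depth $k$, and every initial critic. It applies to Best-of-N and expectile value improvement. The first condition is necessary, and for $k\ge2$ so is the second, within a class of actors that includes the natural and projected gradient updates. Finally, we show that the natural gradient actor tolerates every non-detriment critic operator if and only if $(2-\gamma)(\gamma+\dots+\gamma^k)\le1$.

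## 1 Introduction

Actor Critic (AC) methods search for a policy of maximal value by alternating two updates. A critic estimates action values, and a *greedification operator* moves the acting policy towards the actions that the critic prefers. Because the acting policy usually moves slowly, Oren et al. (2025) proposed *value improvement*: a second operator builds a greedier policy that is used only in the critic's targets.

Their main result (Theorem 3 of that paper) shows that this decoupling is sound in finite-horizon MDPs. The proof is a backward induction, which works because no state's value depends on itself. Practical agents, however, are trained on discounted problems, where errors in the critic can return to the state that produced them. Infinite-horizon guarantees exist for mirror descent actors whose critic evaluates the acting policy (Geist et al., 2019; Liu et al., 2025; Chen et al., 2026). To our knowledge, none covers general pairs of operators, and the recent convergence theorem of Oren et al. (2026) is again for finite horizons.

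We first show that the restriction to finite horizons is essential. The scheme can cycle in a one-state MDP with an actor that satisfies both of the known sufficient conditions. We trace this failure to an interaction between the two operators, and call a pair that avoids it *compatible*.

We then prove convergence for compatible pairs in a class of MDPs that contains the finite-horizon and discounted ones, and we prove converses for both of our conditions. For $k\ge2$ and standard actors, this gives an exact characterization of convergence. It also separates operators that the finite-horizon theory treats alike. With a natural gradient actor, Best-of-N and expectile value improvement always converge, whereas value improvement by a second gradient step can cycle.

## 2 Background

We consider a Markov Decision Process (MDP) with countable state space $\mathcal S$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, bounded mean reward $r$, and discount $\gamma\in(0,1]$. The kernel $P$ is substochastic, and its missing mass represents termination. We write $(\pi\cdot q)(s)=\sum_a\pi(a|s)q(s,a)$ and
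$$\mathcal T^\pi q=r+\gamma P(\pi\cdot q),\qquad \mathcal T^*q=r+\gamma P\max_aq .$$
The values $V^\pi,Q^\pi,V^*,Q^*$ are defined as usual, $\Delta(s,a)=V^*(s)-Q^*(s,a)$, and $\|\cdot\|$ is the sup norm.

**Greedification operators.** As in the induction of Oren et al. (2025), operators act state by state, and we state all conditions in that form. An operator maps a distribution $p$ on $\mathcal A$ and a vector $y\in\mathbb R^{\mathcal A}$ to a distribution $\mathcal I(p,y)$. Different states may use different rules. The actor may be confined to a set of *admissible* distributions that its operator preserves.

**Definition 1** (Oren et al., 2025). An operator is *non-detriment* if $\mathcal I(p,y)\cdot y\ge p\cdot y$ for all $p,y$. Such an operator is:

- a *greedification operator* if the inequality is strict whenever $p$ is not greedy for $y$;
- *lower-bounded* if for each $y$ there is $\epsilon>0$ such that every $\mathcal I(p,y)$ is greedy or gains more than $\epsilon$ over $p$;
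- *limit-sufficient* if, for every convergent sequence $y_n\to y$ and admissible $p_0$, the iterates $p_n=\mathcal I(p_{n-1},y_n)$ satisfy
$$p_n\cdot y_n\to\max_ay(a).\tag{1}$$

We say *uniformly lower-bounded* when one $\epsilon$ serves all $y$. The following non-detriment operators are our running examples.

- $\mathcal I_{gmz}(p,y)\propto p\,e^{\sigma(y)}$, with $\sigma$ strictly increasing, is the Gumbel MuZero operator (Danihelka et al., 2022). The linear choice $\sigma(y)=\eta y$, $\eta>0$, is the natural gradient step $\mathcal I_{npg}$.
- $\mathcal I_{proj}(p,y)$ is the Euclidean projection of $p+\eta y$ onto the simplex.
- $\mathcal I_{mix}(p,y)=(1-\lambda)p+\lambda g(y)$, where $g(y)$ is greedy for $y$. It is the identity at $\lambda=0$ and the greedy operator at $\lambda=1$.
- $\mathcal I_{BoN}(p,y)$ is the law of the best of $N\ge2$ independent draws from $p$.

As actors, $\mathcal I_{gmz}$ and $\mathcal I_{BoN}$ are confined to distributions with full support.

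**Implicit greedification.** For $\tau\in(\frac12,1)$, let $\psi(x)=\max\{\tau x,(1-\tau)x\}$. The expectile loss (Kostrikov et al., 2022) produces the root $v$ of $\sum_ap(a)\psi(y(a)-v)=0$. This root equals $\mathcal I_\tau(p,y)\cdot y$, where $\mathcal I_\tau(p,y)$ reweights $p$ by $\tau$ on $\{y\ge v\}$ and by $1-\tau$ elsewhere, and normalizes (Hansen-Estruch et al., 2023).

**Value-Improved Generalized Policy Iteration.** We study Algorithm 2 of Oren et al. (2025). Their Algorithm 1 is the case in which $\mathcal I_2$ is the identity.

> **Algorithm 1 (VI-GPI).** Given a bounded $q_0$, an admissible $\pi_0$, non-detriment operators $\mathcal I_1,\mathcal I_2$ and an integer $k\ge1$, repeat for $n=0,1,\dots$
> $$\mu_n=\mathcal I_2(\pi_n,q_n),\qquad q_{n+1}=(\mathcal T^{\mu_n})^kq_n,\qquad\pi_{n+1}=\mathcal I_1(\pi_n,q_{n+1}).$$

We say that VI-GPI *converges* if $q_n\to Q^*$ and $V^{\pi_n}\to V^*$ pointwise. Oren et al. prove convergence in finite-horizon MDPs for every $\mathcal I_2$, provided that $\mathcal I_1$ is lower-bounded or limit-sufficient.

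## 3 Value Improved Generalized Policy Iteration in the Infinite Horizon

Neither of the two known conditions guarantees convergence once states can be revisited.

**Theorem 1 (Sufficient greedification is not enough).** *Let $\gamma\in(0,1)$ and $k\ge1$.*

*(a) With $\mathcal I_2$ the identity, VI-GPI fails to converge for some lower-bounded $\mathcal I_1$ and some finite MDP.*

*(b) With $\mathcal I_2$ any of $\mathcal I_{BoN},\mathcal I_\tau,\mathcal I_{gmz}$, VI-GPI cycles between two suboptimal policies of a one-state MDP, for some $\mathcal I_1$ that is both lower-bounded and limit-sufficient.*

**Proof sketch.** In (a), two inferior actions overtake each other forever. In (b), the actor alternates between a lottery and a self-loop. Value improvement inflates the value of the lottery, which makes the self-loop look attractive. Once the actor switches, the inflation disappears and the actor switches back. See Appendix A.1.

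**What goes wrong?** The actor improves on its own previous policy, but the critic never evaluated that policy. An actor step can therefore make the *evaluated* policy worse. The next definition excludes this.

**Definition 2 (Compatibility).** The pair $(\mathcal I_1,\mathcal I_2)$ is *compatible* if the following holds for every admissible $p_0$ and all $y_1,y_2$. With $p_i=\mathcal I_1(p_{i-1},y_i)$ for $i=1,2$,
$$\mathcal I_2(p_2,y_2)\cdot y_2\ \ge\ \mathcal I_2(p_1,y_1)\cdot y_2 .$$

**Intuition.** Judged by the current critic, the new evaluated policy is at least as good as the one it replaces. The condition concerns two steps at a single state and does not involve the MDP.

With compatibility in place, we can ask less of the actor than limit-sufficiency.

**Definition 3 (Variation-Sufficient Greedification).** A non-detriment operator is *variation-sufficient* if (1) holds whenever $\sum_n\|y_{n+1}-y_n\|<\infty$.

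**Intuition.** The actor only has to become greedy when the critic travels a finite total distance.

**Practical operators that satisfy the conditions.** Call an operator *dominant* if, for every threshold $t$, the set $\{a:y(a)\ge t\}$ is at least as likely under $\mathcal I(p,y)$ as under $p$.

**Proposition 1.** *(a) The actors $\mathcal I_{gmz}$, $\mathcal I_{proj}$, $\mathcal I_{BoN}$, and $\mathcal I_{mix}$ with $\lambda>0$, are dominant and limit-sufficient. Uniformly lower-bounded operators are limit-sufficient.*

*(b) $\mathcal I_2=\mathcal I_{mix}$ is compatible with every non-detriment actor, for every $\lambda\in[0,1]$.*

*(c) $\mathcal I_2=\mathcal I_{BoN}$ and $\mathcal I_2=\mathcal I_\tau$ are compatible with every dominant actor.*

The proof is in Appendix A.2. To treat all horizons together, put $Mf=\gamma P\max_af$ for $f\ge0$. We call an MDP with initial critic $q_0$ *summable* if
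$$W=\sum_{t\ge0}M^t\big(|r|+|q_0|\big)\quad\text{is bounded.}$$
This holds for every bounded $q_0$ in finite-horizon and in discounted MDPs. It also holds in finite undiscounted MDPs in which all policies terminate, because $M$ then contracts a weighted sup norm (Bertsekas and Tsitsiklis, 1996, Proposition 2.2). We can now state the main result.

**Theorem 2 (Convergence of VI-GPI).** *In a summable problem, VI-GPI converges for every $k\ge1$ and every admissible $\pi_0$ under either of the following conditions.*

*(a) $\mathcal I_1$ is variation-sufficient and the pair is compatible.*

*(b) $\mathcal I_1$ is limit-sufficient and, for some $h\ge0$, the pair is compatible at every state that is the endpoint of a possible path of $h$ transitions.*

**Proof sketch.** Under compatibility, the critic can decrease only by inheriting an earlier decrease. Its total decrease is therefore finite, and so is its total variation. The actor then becomes greedy, which forces the limit to solve the optimality equation. See Appendix A.3.

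In a finite-horizon MDP, the compatibility requirement in (b) is empty for large $h$. Part (b) thus contains the limit-sufficient case of the theorem of Oren et al. By Theorem 1(a), their lower-bounded case does not extend as stated, but Proposition 1 covers its uniform version. Combining Proposition 1 with Theorem 2 gives the following.

**Corollary 1.** *In every summable problem, and for every $k$, Generalized Policy Iteration without value improvement converges for every limit-sufficient actor. VI-GPI with Best-of-N or expectile value improvement converges for every dominant limit-sufficient actor, including $\mathcal I_{gmz}$ with any strictly increasing $\sigma$.*

We turn to the converse, for operators that use the same rule at all states. An operator is *shift-invariant* if adding a constant to $y$ does not change its output. An actor is *steerable* if for all admissible $p,p'$ there is a $y$ with $\mathcal I_1(p,y)=p'$. Both $\mathcal I_{npg}$ and $\mathcal I_{proj}$ are shift-invariant and steerable, with $y=\eta^{-1}\log(p'/p)$ and $y=\eta^{-1}(p'-p)$ respectively.

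**Theorem 3 (Both conditions are necessary).**

*(a) If $\mathcal I_1$ is not variation-sufficient, then for every $\mathcal I_2$ and $k$, VI-GPI fails to converge in some summable problem.*

*(b) Let $k\ge2$, let $\mathcal I_1$ be a steerable greedification operator, and let both operators be shift-invariant. If the pair is not compatible, then for every $\gamma<1$ close enough to $1$ there are a finite MDP and an initialization for which $q_n$ is nonconstant with period three.*

**Proof sketch.** For (a), we encode the offending sequence in delayed rewards. For (b), we regard a state as a device that turns periodic action values into a periodic state value. One violation of compatibility is enough to build, for each direction in the space of zero-mean signals, a state that amplifies that direction. By convex separation, finitely many such states can supply each other's inputs. See Appendices A.4 and A.5.

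**Corollary 2 (Characterization).** *Let $k\ge2$, let $\mathcal I_1$ be a steerable greedification operator, and let both operators be shift-invariant. Then VI-GPI converges in all summable problems, from all admissible $\pi_0$, if and only if $\mathcal I_1$ is variation-sufficient and the pair is compatible.*

## 4 Gradient-Based Value Improvement

A natural way to obtain $\mathcal I_2$ is to take an additional gradient step from the acting policy. The displacement produced by such a step shrinks with the differences between action values, unlike that of Best-of-N or the expectile. This breaks compatibility.

**Corollary 3.** *In the setting of Corollary 2, suppose that both operators are continuous greedification operators. Then they are incompatible, and VI-GPI cycles in some finite discounted MDP. This applies to two $\mathcal I_{npg}$ operators, and to two $\mathcal I_{proj}$ operators, with any positive step sizes.*

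The proof is in Appendix A.6. The assumption $k\ge2$ cannot be dropped.

**Theorem 4 (One backup needs no compatibility).** *Let $k=1$ and let $\mathcal I_1$ be $\mathcal I_{npg}$ or $\mathcal I_{proj}$. In every finite MDP with $\gamma<1$, VI-GPI converges for every non-detriment $\mathcal I_2$, and $\sum_n\|V^*-V^{\pi_n}\|<\infty$.*

For the natural gradient actor, we can determine exactly when compatibility can be dispensed with.

**Theorem 5 (Exact threshold).** *Fix $\gamma\in(0,1)$, $k\ge1$ and $\mathcal I_1=\mathcal I_{npg}$ with any $\eta>0$. VI-GPI converges for all finite MDPs with discount $\gamma$, all admissible initializations and all non-detriment $\mathcal I_2$ if and only if*
$$(2-\gamma)(\gamma+\gamma^2+\dots+\gamma^k)\le1.\tag{2}$$
*When (2) fails, there is an example with deterministic transitions and a greedification operator $\mathcal I_2$ in which the probability of acting optimally tends to zero at every state.*

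Condition (2) always holds for $k=1$. The critical discount is about $0.445$ for $k=2$, and it decreases to $(3-\sqrt5)/2\approx0.382$ as $k\to\infty$.

**Proof sketch.** The actor's regret bound controls the time average of the critic's error, which is all that matters for one backup. Further backups can also exploit the peak error. Bounding each of these two quantities by the other gives (2), and a peak that travels around a ring of states shows that the bound is tight. See Appendices A.7 and A.8.

## 5 Related Work

Partial evaluation with greedy improvement is modified policy iteration (Puterman and Shin, 1978). Geist et al. (2019) give regret bounds for its mirror descent variants. Liu et al. (2025) prove last-iterate rates for mirror descent with one-step or multi-step evaluation from any initialization, and Chen et al. (2026) treat regularized problems. The idea that the negative part of the Bellman residual dies out is classical, and it appears in both of these papers. Our proof of Theorem 2 applies it to the evaluated policies. In all of these works the critic evaluates the actor's own policy, so compatibility does not arise. They also give convergence rates, which we do not seek for general operators.

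Best-of-N and expectile backups were analyzed for a fixed base policy by Ghasemipour et al. (2021) and Kostrikov et al. (2022). Proposition 1(c) uses the representation of an expectile as a maximum over reweightings (Bellini et al., 2014). The statewise regret argument behind Theorem 4 goes back to Even-Dar et al. (2009).

Williams and Baird (1993) showed that policy iteration can cycle under asynchronous updates. Our examples are synchronous and use exact backups. Theorem 1(a) realizes, inside a discounted MDP, the alternating-values example of Oren et al. (2025, Appendix A.3).

## 6 Conclusions

Value improvement remains sound in the infinite horizon when the actor is variation-sufficient and the two operators are compatible. For $k\ge2$, shift-invariant operators and steerable greedification actors, these conditions are also necessary. Best-of-N and expectile value improvement satisfy them with each of the actors in our examples. Gradient-based value improvement of a gradient actor is safe with one backup and can cycle with more. All of our results concern exact synchronous backups and finite action spaces, and they do not address sampling or function approximation.

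## References

- F. Bellini, B. Klar, A. Müller, E. Rosazza Gianin. Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 2014.
- D. Bertsekas, J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- Q. Chen, W. Li, Y. Sun, K. Wei. Fast regularized policy mirror descent with one-step TD updates. arXiv:2609.39837, 2026.
- I. Danihelka, A. Guez, J. Schrittwieser, D. Silver. Policy improvement by planning with Gumbel. *ICLR*, 2022.
- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.
- M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.
- S. K. S. Ghasemipour, D. Schuurmans, S. Gu. EMaQ: Expected-max Q-learning operator for simple yet effective offline and online RL. *ICML*, 2021.
- P. Hansen-Estruch, I. Kostrikov, M. Janner, J. Kuba, S. Levine. IDQL: Implicit Q-learning as an actor-critic method with diffusion policies. arXiv:2304.10573, 2023.
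- I. Kostrikov, A. Nair, S. Levine. Offline reinforcement learning with implicit Q-learning. *ICLR*, 2022.
- J. Liu, W. Li, K. Wei. On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822, 2025.
- Y. Oren, M. Zanger, P. van der Vaart, M. M. Çelikok, W. Böhmer, M. Spaan. Value improved actor critic algorithms. *NeurIPS*, 2025. arXiv:2406.01423.
- Y. Oren et al. Towards optimal policy improvement. arXiv:2610.01566, 2026.
- M. Puterman, M. Shin. Modified policy iteration algorithms for discounted Markov decision problems. *Management Science*, 1978.
- R. Williams, L. Baird. Analysis of some incremental variants of policy iteration. Technical report, Northeastern University, 1993.

## A Proofs

### A.1 Theorem 1: sufficient greedification is not enough

*Proof of (a).* Let $\mathcal I_1$ move a point mass to a worst action among those strictly better than the current one, and leave it in place if there is none. On all other distributions, let $\mathcal I_1$ be greedy. This operator is lower-bounded, with $\epsilon$ half the smallest positive gap between entries of $y$.

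Take a zero-reward ring $c_0\to c_1\to\dots\to c_{2k-1}\to c_0$ on which actions have no effect, and set $q_0(c_j,\cdot)=(-1)^{\lfloor j/k\rfloor}$. At one more state $s$, action $a_1$ pays $0$ and leads to $c_1$, while $a_2$ and $a_3$ terminate and pay $0$ and $1$. Then $q_n(s,\cdot)=((-\gamma^k)^n,0,1)$ for $n\ge1$. Starting from $a_1$, the actor alternates between $a_2$ and $a_1$, and never selects the optimal action $a_3$. ∎

*Proof of (b).* There is one state. Action $a_1$ pays $-x$ and returns to it, while $a_2$ and $a_3$ terminate and pay $1$ and $-1$. Let $p=(0,\frac12,\frac12)$ and $p'=(1,0,0)$.

Each of the three choices of $\mathcal I_2$ fixes $p'$. For $y=(\cdot,1,-1)$, each maps $p$ to a distribution on $\{a_2,a_3\}$ whose value $m\in(0,1)$ does not depend on $y(a_1)$. Put $x=\gamma m/(1+\gamma)$ and
$$y^+=(\gamma x,\,1,\,-1),\qquad y^-=\Big(\gamma^{k+1}x-x\sum_{j=0}^{k-1}\gamma^j,\ 1,\ -1\Big),$$
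so that $y^-(a_1)<0<y^+(a_1)$.

Define $\mathcal I_1(p,y^+)=p'$ and $\mathcal I_1(p',y^-)=p$, and let $\mathcal I_1$ be greedy on every other input. Both exceptional moves have positive gain. Hence $\mathcal I_1$ is uniformly lower-bounded, and it is limit-sufficient by Proposition 1(a).

Since $-x+\gamma m=\gamma x$, one iteration maps $(\pi,q)=(p,y^-)$ to $(p',y^+)$. The next iteration maps it back. Both policies have value at most $0$, while $V^*=1$. ∎

### A.2 Proposition 1: practical operators satisfy the conditions

*Dominance.* Write $p'=\mathcal I(p,y)$. Dominance is immediate for $\mathcal I_{mix}$. For $\mathcal I_{BoN}$, it holds because the best draw is at least as good as the first.

For the other two operators, it suffices to find $c$ with $p'\ge p$ on $\{y>c\}$ and $p'\le p$ on $\{y<c\}$. For $\mathcal I_{gmz}$, such a $c$ exists because $p'(a)/p(a)$ increases with $y(a)$. For $\mathcal I_{proj}$, the projection has the form $p'(a)=\max\{0,p(a)+\eta(y(a)-c)\}$.

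*Limit-sufficiency.* Let $y_n\to y$ and $\mathcal A^*=\arg\max y$, and put $g_n=\max y_n-p_n\cdot y_n$. We must show $g_n\to0$, and we may assume $\mathcal A^*\neq\mathcal A$. There are $t<t'$ such that, for large $n$, $y_n\ge t'$ on $\mathcal A^*$ and $y_n\le t$ elsewhere. From then on, at each step:

- $\mathcal I_{gmz}$ multiplies the odds against $\mathcal A^*$ by at most $e^{\sigma(t)-\sigma(t')}<1$;
- $\mathcal I_{mix}$ multiplies the mass outside $\mathcal A^*$ by $1-\lambda$;
- $\mathcal I_{BoN}$ raises that mass, which is below $1$, to the power $N$.

For $\mathcal I_{proj}$, optimality of the projection gives, for every distribution $z$,
$$\eta\,(z-p')\cdot y\le(p'-p)\cdot(z-p').\tag{3}$$
Taking $z=p$ gives $\eta(p'-p)\cdot y\ge\|p'-p\|_2^2$. Taking $z$ greedy gives $\eta(\max y-p'\cdot y)\le\sqrt2\|p'-p\|_2$. Therefore
$$g_n+\tfrac\eta2g_n^2\le g_{n-1}+2\|y_n-y_{n-1}\|.$$
The sequence $g_n$ is bounded, so taking upper limits shows $g_n\to0$.

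For a uniformly lower-bounded operator, $g_n\le\max\{0,\,g_{n-1}+2\|y_n-y_{n-1}\|-\epsilon\}$, so $g_n=0$ eventually.

*Compatibility.* Use the notation of Definition 2, and write $\mu_i=\mathcal I_2(p_i,y_i)$. For $\mathcal I_{mix}$,
$$\mu_1\cdot y_2\le(1-\lambda)p_1\cdot y_2+\lambda\max y_2\le\mu_2\cdot y_2 .$$

A dominant actor step does not decrease the expectation of any increasing function of $y_2(a)$. It also does not decrease the expected maximum of $y_2$ over $N$ independent draws. For $\mathcal I_{BoN}$, this gives
$$\mu_1\cdot y_2\le\mathbb E_{a_i\sim p_1}\max_iy_2(a_i)\le\mathbb E_{a_i\sim p_2}\max_iy_2(a_i)=\mu_2\cdot y_2 .$$

For $\mathcal I_\tau$, write $\mu_1\propto p_1w$ with $w(a)\in\{\tau,1-\tau\}$, and let $v=\mu_2\cdot y_2$. Then
$$\sum_ap_1(a)w(a)(y_2(a)-v)\le\sum_ap_1(a)\psi(y_2(a)-v)\le\sum_ap_2(a)\psi(y_2(a)-v)=0,$$
so $\mu_1\cdot y_2\le v$. ∎

### A.3 Theorem 2: convergence of VI-GPI

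Let $f=|r|+|q_0|$. A set of states is *closed* if it contains all possible successors of its members.

**Lemma 1.** *If $0\le e\le2W$ and $e\le Me$ on a closed set, then $e=0$ there. Moreover, $Q^\pi$ and $Q^*$ are fixed points of $\mathcal T^\pi$ and $\mathcal T^*$, and $|Q^\pi|,|Q^*|\le W$.*

*Proof.* The map $M$ is monotone, positively homogeneous and countably subadditive. Hence $e\le2M^tW\le2\sum_{j\ge t}M^jf\to0$.

Each $\mathcal T\in\{\mathcal T^\pi,\mathcal T^*\}$ satisfies $|\mathcal Tq-\mathcal Tq'|\le M|q-q'|$, so $|\mathcal T^{t+1}0-\mathcal T^t0|\le M^t|r|$. Thus $\mathcal T^t0$ converges to a function bounded by $W$ in absolute value, which is a fixed point by bounded convergence. For $\mathcal T^\pi$, the limit is $Q^\pi$. For $\mathcal T^*$, it dominates every $Q^\pi$, and by the first claim it equals $Q^\pi$ when $\pi$ is greedy for it. It is therefore $Q^*$. ∎

*Proof of Theorem 2.* Let $C=\mathcal S$ in case (a), and let $C$ be the set of endpoints of $h$-step paths in case (b). In both cases $C$ is closed. We index individual backups by setting
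$$x_0=q_0,\qquad\nu_j=\mu_{\lfloor j/k\rfloor},\qquad x_{j+1}=r+\gamma P(\nu_j\cdot x_j).$$
Then $q_n=x_{kn}$, and by induction $|x_j|\le\sum_{t\le j}M^tf\le W$.

*Step 1: the critic has finite variation on $C$.* For $j>k$, we have $\nu_j\cdot x_j\ge\nu_{j-1}\cdot x_j$ on $C$. Indeed, either $\nu_j=\nu_{j-1}$, or $j=kn$ with $n\ge2$ and compatibility applies to $(\pi_{n-2},q_{n-1},q_n)$. With $d_j=x_{j+1}-x_j$, it follows that on $C$
$$d_j=\gamma P(\nu_j\cdot x_j-\nu_{j-1}\cdot x_{j-1})\ge\gamma P(\nu_{j-1}\cdot d_{j-1}).$$
The negative parts therefore satisfy $d_j^-\le Md_{j-1}^-$. Since $|d_k|\le2\sum_{t\le k+1}M^tf$, we obtain $\sum_{j\ge k}d_j^-\le2(k+2)W$. The partial sums of $d_j$ are bounded, so $\sum_j|d_j|<\infty$ pointwise on $C$. Call the limit $x_\infty$.

*Step 2: the limit is optimal.* Fix $s\in C$. The sequence $q_n(s,\cdot)$ has finite variation, so $(\pi_n\cdot q_n)(s)\to\max_ax_\infty(s,a)$. Because $\pi_n\cdot q_n\le\mu_n\cdot q_n\le\max_aq_n$ and $x_j(s,\cdot)$ converges, we also have
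$$(\nu_j\cdot x_j)(s)\to\max_ax_\infty(s,a).\tag{4}$$
Bounded convergence gives $x_\infty=\mathcal T^*x_\infty$ on $C$. Lemma 1 with $e=|x_\infty-Q^*|$ then gives $x_\infty=Q^*$ on $C$.

*Step 3: the remaining states in case (b).* Here we use the backward induction of Oren et al. Let $C_0=C$, and let $C_{i+1}$ consist of the states whose successors all lie in $C_i$. Then $C_h=\mathcal S$. If $\nu_j\cdot x_j\to V^*$ on $C_i$, then $x_j\to Q^*$ on $C_{i+1}$. Limit-sufficiency and the argument for (4) then give $\nu_j\cdot x_j\to V^*$ on $C_{i+1}$.

*Step 4: the acting policy.* We have shown that $q_n\to Q^*$ and $\pi_n\cdot q_n\to V^*$ everywhere, so $\pi_n\cdot\Delta\to0$. Also,
$$V^*-V^{\pi_n}=\pi_n\cdot\Delta+\pi_n\cdot(Q^*-Q^{\pi_n}),\qquad Q^*-Q^{\pi_n}=\gamma P(V^*-V^{\pi_n}).$$
By the reverse Fatou lemma and the finiteness of $\mathcal A$, the function $e=\limsup_n(Q^*-Q^{\pi_n})$ satisfies $e\le Me$. Lemma 1 gives $e=0$, and hence $V^{\pi_n}\to V^*$. ∎

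### A.4 Theorem 3(a): variation-sufficiency is necessary

*Proof.* Let $p_0$ and $y_n\to y$ violate (1). Put $d_m=y_{m+1}-y_m$, and choose a finite $c>\sum_{m\ge1}\|d_m\|$. Take $\gamma=1$ and $q_0=0$.

The MDP has a root $s_0$ and states $(\pm,j)$ for $j\ge1$. Under every action, $(\pm,j)$ with $j>1$ moves to $(\pm,j-1)$ without reward, and $(\pm,1)$ pays $\pm c$ and terminates. At the root, action $a$ pays $y_1(a)$. It then moves to $(\operatorname{sign}d_m(a),km)$ with probability $|d_m(a)|/c$ for each $m\ge1$, and terminates otherwise. The problem is summable, since $W\le\|y_1\|+c$.

Actions have no effect after the first step. Thus $q_n(s_0,a)$ is the expected reward collected at times $0,\dots,kn-1$, which is $y_1(a)+\sum_{m<n}d_m(a)=y_n(a)$. Likewise, $Q^\pi(s_0,\cdot)=y$ for every $\pi$. Starting from $\pi_0(s_0)=p_0$, we get $V^{\pi_n}(s_0)=p_n\cdot y\not\to\max y=V^*(s_0)$. ∎

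### A.5 Theorem 3(b): compatibility is necessary

**Notation.** Let $K=3k$. A *signal* is a real function on $\mathbb Z_K$, and $(\Theta z)_j=z_{j-1}$ is the time shift. Let $Z$ be the Euclidean space of zero-sum signals, and let $[z]$ be the orthogonal projection of $z$ onto $Z$. Time $j$ lies in *block* $\lfloor j/k\rfloor\in\mathbb Z_3$. The times $0,k,2k$, at which the operators read the critic, are *observed*. All other times are *hidden*.

A *loop* is a family $(p_n,y_n)_{n\in\mathbb Z_3}$, with $p_n$ admissible, such that $p_n=\mathcal I_1(p_{n-1},y_n)$. We write $\mu_n=\mathcal I_2(p_n,y_n)$ and $\nu_j=\mu_{\lfloor j/k\rfloor}$. A cyclic relabeling of a loop is again a loop.

A *cell* is a loop together with vectors $x_j\in\mathbb R^{\mathcal A}$, $j\in\mathbb Z_K$, such that $x_{kn}=y_n$. Its *inputs* are the signals $x(a)$, and its *output* is the signal $z_j=\nu_j\cdot x_j$. The vectors $x_j$ at hidden times are unconstrained.

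**Lemma 2.** *(i) For any two distinct blocks $n,n'$, some loop has $(\mu_n-\mu_{n'})\cdot y_n>0$. (ii) Some loop has $(\mu_1-\mu_0)\cdot y_1<0$.*

*Proof.* By steerability, any two consecutive actor steps can be closed into a loop. Closing a violation of compatibility and relabeling gives (ii).

For (i), take a nonconstant $y$ and two consecutive steps with $y_0=y$ and $y_1=-y$. Greedification gives $p_0\cdot y>\min y$. Hence $p_0$ is not greedy for $-y$, and $p_1\cdot y<p_0\cdot y$. Since $\mathcal I_2$ is non-detriment,
$$\mu_0\cdot y\ge p_0\cdot y>p_1\cdot y\ge\mu_1\cdot y.$$
This proves (i) for $(n,n')=(0,1)$ and $(1,0)$. Relabeling gives the other pairs. ∎

**Lemma 3.** *Every nonzero $f\in Z$ has a time shift $f'$ for which some cell satisfies $\langle f',x(a)\rangle=0$ for all $a$ and $\langle f',z\rangle>0$. Moreover, $f'$ can be chosen nonzero at some hidden time.*

*Proof.* Suppose that $f'_i\ne0$ at a hidden time $i$. Given any loop and any values at the other hidden times, we can choose $x_i$ so that $\sum_jf'_jx_j=0$. Then
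$$\langle f',z\rangle=\sum_{j\ne i}f'_j\,(\nu_j-\nu_i)\cdot x_j.\tag{5}$$

*Case 1: some shift places two support points of $f$ at hidden times $i,j$ in different blocks.* Lemma 2(i) provides a loop with $\nu_j\ne\nu_i$. Taking $x_j$ to be a large positive multiple of $f'_j(\nu_j-\nu_i)$ makes (5) positive.

Case 1 applies whenever the support has at least three points:

- If $k=2$, two of the points have equal parity. Shift them to odd times. Distinct odd times are hidden and lie in different blocks.
- If $k\ge3$, two of the points have cyclic distance $m$ with $2\le m\le3k/2$. Place them at $k-1$ and $k-1+m$, unless $m=k+1$. In that event, place them at $k-2$ and $2k-1$.

*Case 2: the support has exactly two points.* This is the only other possibility, because $f$ sums to zero. After scaling, $f$ equals $1$ at some time $t$ and $-1$ at $t+m$, where $1\le m<K$.

- If $k$ divides $m$, shift $t$ to $1$ and use Case 1.
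- If $m>k$ and $k$ does not divide $m$, shift $t$ to $0$. The time $i=m$ is hidden and lies in a block $n'\ne0$. Then (5) equals $(\mu_0-\mu_{n'})\cdot y_0$, which Lemma 2(i) makes positive.
- If $m<k$, shift $t+m$ to $k$. The time $i=k-m$ is hidden and lies in block $0$. Then (5) equals $-(\mu_1-\mu_0)\cdot y_1$, which Lemma 2(ii) makes positive. ∎

*Proof of Theorem 3(b).*

*Step 1: uniform constants.* A cell from Lemma 3 also serves all signals near $f$, after a continuous adjustment of the single hidden vector $x_i$. The unit sphere of $Z$ is compact. Hence there are $c,c'>0$ such that every unit $f\in Z$ has a shift $f'$ and a cell with
$$\langle f',x(a)\rangle=0,\qquad\|x(a)\|_2\le c'\quad\text{for all }a,\qquad\langle f',z\rangle\ge c .$$

*Step 2: amplification.* Choose $R>0$ with $\sqrt{R^2+c'^2}\le R+c/4$, and add $Rf'$ to every input of this cell. By shift-invariance, the result is a cell with the same $p_n$ and $\mu_n$, and $Rf'$ is added to its output. The new cell satisfies
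$$\|[x(a)]\|_2\le R+c/4,\qquad\langle f',z\rangle\ge R+c .$$
By compactness again, there is a finite family of such cells, with inputs $x^s(a)$ and outputs $z^s$, such that every unit $f\in Z$ has $\langle f,\Theta^mz^s\rangle>R+c/2$ for some $s$ and some $m\in\{1,\dots,K\}$. By separation, the convex hull of the signals $[\Theta^mz^s]$ contains the ball of radius $R+c/2$ in $Z$.

Let $\gamma<1$ satisfy $\gamma^K(R+c/2)\ge R+c/4$. Then for each $s,a$ there are a number $r(s,a)$ and a probability vector $\lambda^{s,a}$ with
$$x^s(a)=r(s,a)\mathbf 1+\gamma^K\sum_{s',m}\lambda^{s,a}_{s',m}\,\Theta^mz^{s'}.\tag{6}$$

*Step 3: the MDP.* The states are the pairs $(s,d)$ with $0\le d\le K$. For $d\ge1$, every action moves $(s,d)$ to $(s,d-1)$ without reward. At $(s,0)$, action $a$ pays $r(s,a)$, moves to $(s',m-1)$ with probability $\gamma^{K-m}\lambda^{s,a}_{s',m}$, and terminates otherwise. Define
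$$X_j((s,0),a)=x^s_j(a),\qquad X_j((s,d),a)=\gamma^dz^s_{j-d}\quad(d\ge1).$$

Let $\nu_j$ follow the loop of cell $s$ at $(s,0)$ and be arbitrary elsewhere. Then $(\nu_j\cdot X_j)(s,d)=\gamma^dz^s_{j-d}$ for all $d\ge0$. It follows that $\mathcal T^{\nu_j}X_j=X_{j+1}$: this is immediate for $d\ge1$, and for $d=0$ it is (6) at time $j+1$.

Start from $q_0=X_0$, with $\pi_0(s,0)$ equal to the distribution $p_0$ of cell $s$. By induction, the actor at each $(s,0)$ follows its loop and $q_n=X_{kn}$. Thus $q_{n+3}=q_n$. Since the signals $[\Theta^mz^s]$ span $Z$, one of them takes different values at times $0$ and $k$. At the corresponding state $(s,m)$, we have $q_0\ne q_1$. ∎

### A.6 Corollary 3: continuous operators are incompatible

*Proof.* A continuous non-detriment operator satisfies $\mathcal I(p,0)=p$. Indeed, letting $\epsilon\downarrow0$ in $\mathcal I(p,\epsilon y)\cdot y\ge p\cdot y$ gives $\mathcal I(p,0)\cdot y\ge p\cdot y$ for every $y$.

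Choose an admissible $p_0$ and a $y$ for which it is not greedy. Let $y_1=\delta y$, with $\delta>0$ so small that $p_1$ is not greedy either. Then $\mathcal I_2(p_1,y_1)\cdot y>p_1\cdot y$. Now let $y_2=\epsilon y$. As $\epsilon\downarrow0$, we have $p_2\to p_1$ and $\mathcal I_2(p_2,y_2)\to p_1$. Compatibility therefore fails for small $\epsilon$, and Theorem 3(b) applies. ∎

### A.7 Theorems 4 and 5: convergence without compatibility

**Notation.** Put $G=\gamma+\dots+\gamma^k$, $e_n=Q^*-q_n$ and $\epsilon_n=\gamma^{kn}\|e_0\|$. Since $q_n\le(\mathcal T^*)^{kn}q_0$, we have $e_n\ge-\epsilon_n$. Hence
$$u_n:=V^*-\pi_n\cdot q_n+\epsilon_n\ \ge\ \pi_n\cdot\Delta\ \ge\ 0,\qquad\|V^*-V^{\pi_n}\|\le\frac{\|u_n\|}{1-\gamma}.$$
Fix an optimal action $a_s^*$ at each state. A bar denotes the average over iterations $1,\dots,n$.

**The critic's error.** Let $w_i=V^*-\mu_n\cdot(\mathcal T^{\mu_n})^iq_n$. Since $\mathcal I_2$ is non-detriment, $w_0\le u_n-\epsilon_n$. Since $w_0=\mu_n\cdot(\Delta+e_n)$, this also gives $\mu_n\cdot\Delta\le u_n$. Furthermore, $w_i=\mu_n\cdot\Delta+\gamma\mu_n\cdot Pw_{i-1}$ and $e_{n+1}=\gamma Pw_{k-1}$. Therefore
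$$e_{n+1}\le\gamma Pu_n+(G-\gamma)\|u_n\|\le G\|u_n\|.\tag{7}$$
To prove convergence, it is thus enough to show $u_n\to0$.

**The actor's regret.** For $p'=\mathcal I_{npg}(p,y)$,
$$\eta\,(y(a)-p'\cdot y)=\log\frac{p'(a)}{p(a)}-\mathrm{KL}(p'\|p)\le\log\frac{p'(a)}{p(a)}.\tag{8}$$
For $p'=\mathcal I_{proj}(p,y)$, inequality (3) bounds the left side of (8) by $\frac12\|z-p\|_2^2-\frac12\|z-p'\|_2^2$, where $z$ is the point mass at $a$. Both bounds telescope. Taking $a=a_s^*$ and using $\sum_n\epsilon_n<\infty$, we obtain a constant $D$ with
$$\sum_{m=1}^nu_m(s)\le D+\sum_{m=1}^ne_m(s,a_s^*)\qquad\text{for all }n,s.\tag{9}$$

*Proof of Theorem 4.* For $k=1$, we have $G=\gamma$. By (7) and (9), the quantity $\Sigma_n=\|\sum_{m=1}^nu_m\|$ satisfies $\Sigma_n\le D+\gamma\|u_0\|+\gamma\Sigma_n$. It is therefore bounded. Since $u_m\ge0$ and $\mathcal S$ is finite, $\sum_m\|u_m\|<\infty$. ∎

*Proof of Theorem 5, sufficiency.* Condition (2) implies $G<1$, and it is equivalent to $G-\gamma\le(1-\gamma)(1-G)$. Define the finite numbers
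$$U=\limsup_n\|u_n\|,\qquad U'=\limsup_n\frac1n\sum_{m=1}^n\|u_m\|,\qquad B=\limsup_n\max_s\bar e_n(s,a_s^*).$$
Note that $U'\le U$.

*Step 1: the average error.* By (9), $\limsup\|\bar u_n\|\le B$. Averaging (7) gives $B\le\gamma B+(G-\gamma)U'$, and so
$$B\le(1-G)U'.\tag{10}$$

*Step 2: the peak error.* We have $\pi_n\propto\pi_0e^{\eta n\bar q_n}$. Applying (8) with step size $\eta n$ gives $(\pi_n\cdot\bar q_n)(s)\ge\bar q_n(s,a_s^*)-O(1/n)$. Hence
$$\|u_n\|\le B+\omega_n+o(1),\qquad\text{where }\omega_n=\max_{s,a}(e_n-\bar e_n)(s,a).\tag{11}$$
By (7) and $e_n\ge-\epsilon_n$, we have $\limsup\omega_n\le GU$. So (11) gives $(1-G)U\le B$. Together with (10), this forces
$$U'=U=B+GU.\tag{12}$$

*Step 3: peaks cannot occur at most iterations.* Suppose that $E:=GU>0$. Clipping every $e_n$ to $[0,E]$ changes $\omega_n$ by $o(1)$, so we work with the clipped sequence. Let $J=|\mathcal S||\mathcal A|$ and $\theta=1/(2J+1)$.

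If $\omega_m>(1-\theta)E$, then some pair $(s,a)$ has $e_m(s,a)>(1-\theta)E$ and $\bar e_m(s,a)<\theta E$. Suppose that one pair does so at $\ell\ge1$ of the iterations $m\le n$. At the last of them,
$$\ell(1-\theta)E\le m\,\bar e_m(s,a)<n\theta E,$$
so $\ell<n/(2J)$. Summing over the $J$ pairs, at least half of the iterations $m\le n$ have $\omega_m\le(1-\theta)E$. The others have $\omega_m\le E$.

Averaging (11) now gives $U'\le B+(1-\theta/2)GU$, which contradicts (12). Hence $U=0$. ∎

### A.8 Theorem 5: failure above the threshold

*Proof.* Suppose that $(2-\gamma)G>1$. Then $k\ge2$, so $G>\gamma$, and we can choose $b\in(0,1)$ with
$$1-G<b<\frac{G-\gamma}{1-\gamma}.$$
Put $F=\gamma b+G-\gamma$, so that $F>b$. Choose an integer $L\ge3$ with $(1-2/L)F>b+G/L$.

*Step 1: the MDP.* The states are $s_i$ and $t_i$ for $i\in\mathbb Z_L$. Rewards are the negatives of the costs in the table. Its last column defines an $L$-periodic sequence $\ell_n$, and we will show that $q_n=-\ell_n$.

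| Action | Available at | Cost | Next state | $\ell_n$ |
|---|---|---|---|---|
| $\text{free}_j$ | every state | $0$ | $t_j$ | $F\,\mathbf 1[j\notin\{n-1,n\}]$ |
| $\text{toll}_j$ | every $t_i$, and $s_{j+1}$ | $b$ | $s_j$ | $b+G\,\mathbf 1[j=n-1]$ |
| $\text{stay}_j$ | $s_j$ | $1$ | $s_j$ | $1+G\,\mathbf 1[j=n-1]$ |

We duplicate the toll action at each $s_i$ so that all states have $2L$ actions. Here $V^*=0$, and the optimal actions are exactly the free ones.

*Step 2: the critic.* Let $\mu_n$ choose $\text{stay}_n$ at $s_n$, $\text{toll}_n$ at $t_i$ for $i\notin\{n,n+1\}$, and $\text{free}_n$ at all other states. Let $z_n$ equal $G/\gamma$, $F/\gamma$ and $0$ on these three groups of states respectively. Then
$$\ell_n=\text{cost}+\gamma Pz_{n-1}.$$

Under $\mu_n$, every state moves in one step to $s_n$ or $t_n$ and remains there. The function $z_{n-1}$ vanishes at both of these states. The discounted cost of $k$ steps under $\mu_n$ is exactly $z_n$, because
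$$1+\gamma+\dots+\gamma^{k-1}=G/\gamma,\qquad b+\gamma+\dots+\gamma^{k-1}=F/\gamma .$$
Hence $(\mathcal T^{\mu_n})^k(-\ell_n)=-\ell_{n+1}$.

*Step 3: the actor.* Over one period, $\ell_n$ averages $b+G/L$ on every toll action. Its averages on the other actions, $(1-2/L)F$ and $1+G/L$, are strictly larger.

Let $\pi_0$ give weight $1$ to each toll action and weight $\epsilon\in(0,1]$ to every other action, before normalization. Let $\pi_n\propto\pi_0\exp(-\eta\sum_{m=1}^n\ell_m)$. The partial sums of a periodic sequence stay within a constant of $n$ times its average. So there is a constant $\kappa$, independent of $n$ and $\epsilon$, such that at every state:

- each available toll action has probability at least $1/\kappa$;
- the other actions have total probability at most $\kappa\epsilon$, and this total tends to zero as $n\to\infty$.

*Step 4: $\mu_n$ is strictly greedier than $\pi_n$.* For small $\epsilon$ and all $n$,
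$$(\pi_n\cdot\ell_n)(s_n)\ge(1-\kappa\epsilon)(b+G)>1=\ell_n(s_n,\text{stay}_n),$$
$$(\pi_n\cdot\ell_n)(t_i)\ge(1-\kappa\epsilon)b+G/\kappa>b=\ell_n(t_i,\text{toll}_n).$$
At the states where $\mu_n$ chooses $\text{free}_n$, we have $\pi_n\cdot\ell_n>0=\ell_n(\cdot,\text{free}_n)$.

*Step 5: the operator.* At a state $s$, let $\mathcal I_2(p,y)=\mu_n(s)$ if $y=-\ell_n(s,\cdot)$ and $\mu_n(s)\cdot y>p\cdot y$. Let $\mathcal I_2$ be greedy otherwise. The entries of $y$ on the free actions determine $n$ modulo $L$, so this is a well-defined greedification operator.

Starting from $\pi_0$ and $q_0=-\ell_0$, VI-GPI generates exactly the sequences above. The critic cycles, and the probability of the optimal actions tends to zero at every state. ∎
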